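# A SHORT PROOF OF THE MIFFLIN–SUN–QI SUPERLINEAR CONVERGENCE THEOREM FOR A BFGS BUNDLE-TYPE METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mifflin, Sun, and Qi proved that the outer iterates of their BFGS bundle-type method converge Q-superlinearly if the Moreau–Yosida regularization is strongly convex on a level set, is twice differentiable at the solution, and satisfies a Lipschitz-type secant condition. We give a short, self-contained proof. It sums a single inequality for the trace–determinant potential and requires no preliminary linear convergence theorem. The same proof allows a weaker secant condition, and it requires only the bundle tolerances, rather than their cube roots, to be summable.

**Key words.** BFGS update, bundle method, Moreau–Yosida regularization, inexact gradients, superlinear convergence

**AMS subject classifications.** 65K05, 90C25, 90C53

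## 1. Introduction.

Let $f:\mathbb R^n\to\mathbb R$ be convex, not necessarily differentiable. The problem of interest is

$$\min_{x\in\mathbb R^n} f(x). \tag{1.1}$$

We write $\|\cdot\|$ for the Euclidean norm and its operator norm, and $\|x\|_A^2=x^TAx$ for a symmetric positive definite matrix $A$. The notation $a_k\asymp b_k$ means that $a_k=O(b_k)$ and $b_k=O(a_k)$ as $k\to\infty$.

Fix a symmetric positive definite matrix $M$. The Moreau–Yosida regularization

$$F(x)=\min_{z\in\mathbb R^n}\Big\{f(z)+\tfrac12\|z-x\|_M^2\Big\} \tag{1.2}$$

is convex and differentiable and has the same minimizers as $f$. If $p(x)$ attains the minimum in (1.2), then $G(x):=\nabla F(x)=M(x-p(x))$, and $G$ is Lipschitz continuous with constant $\|M\|$; see [5, Chapter XV].

Mifflin, Sun, and Qi [8] solve (1.1) by applying the BFGS method to $F$, with function values and gradients approximated by a bundle subalgorithm. Their main result [8, Theorem 5.12] gives Q-superlinear convergence when $F$ is strongly convex on a level set, $G$ is differentiable at the solution, and the secant condition (3.7) below holds. Their proof uses eleven preparatory results on the BFGS method and the proofs of two theorems of Byrd and Nocedal [2]. It has two stages. The first counts well-behaved iterations between matrix resets and obtains R-linear convergence. The second uses this rate to sum the secant errors. The analysis of the smooth case in [2], and the later quantitative analyses in [6, 10], also establish linear convergence first.

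The proof given here has no first stage. The possible increase of the Byrd–Nocedal potential in one update is bounded by the *square* of the relative secant error. When the search direction is well scaled, this square is controlled by the decrease demanded in the line search and by the bundle tolerances, both of which are summable. When it is badly scaled, the potential decreases anyway, even if the matrix is reset. One summation then yields convergence of the iterates, boundedness of the matrices, finiteness of the number of resets, and the Dennis–Moré condition.

Most of the tools are known. The potential and the distinction between good and bad iterations come from [2], which builds on Powell [9]. We use the potential identity in the form given by Rodomanov [10, Lemma 2.1]. The splitting (4.1) is implicit in [2] and appears in [7]. An [1] also exploits square summability of secant errors, which he derives from a geometric decrease. Summing line search decreases goes back to Zoutendijk [11], and the last step of our proof is the argument of Dennis and Moré [3]. Lemmas 2.1, 3.1, and 5.1 and the stepsize and update-test estimates in Lemma 5.2 adapt elementary estimates from [4, 8], and all are proved here. To our knowledge, what is new is the single summation that replaces linear convergence and also absorbs the resets.

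Sections 2 and 3 describe the bundle approximation, the algorithm, and the assumptions. Section 4 treats the potential, section 5 proves the theorem, and section 6 contains closing comments.

## 2. The bundle approximation.

At a point $x$, the bundle subalgorithm builds a polyhedral convex function $\check f\le f$. Let $d(x)$ minimize $\check f(x+d)+\frac12\|d\|_M^2$, let $\check F(x)$ be the minimum value, and put

$$\hat F(x)=f(x+d(x))+\tfrac12\|d(x)\|_M^2,\qquad \tilde G(x)=-Md(x),\qquad \varepsilon(x)=\hat F(x)-\check F(x).$$

Given $N>0$, an *evaluation at $x$ with tolerance $\delta$* refines $\check f$ until

$$\varepsilon(x)\le\delta\min\{\|\tilde G(x)\|_{M^{-1}}^2,\,N\}. \tag{2.1}$$

**LEMMA 2.1.** *We have $\check F(x)\le F(x)\le\hat F(x)$ and*

$$\tfrac12\|\tilde G(x)-G(x)\|_{M^{-1}}^2\le \hat F(x)-F(x)\le\varepsilon(x).$$

*Proof.* Since $\check f\le f$, we have $\check F(x)\le F(x)$. The objective in (1.2) is strongly convex with modulus one in the norm $\|\cdot\|_M$, so $\hat F(x)-F(x)\ge\frac12\|x+d(x)-p(x)\|_M^2$. Finally, $M(x+d(x)-p(x))=G(x)-\tilde G(x)$. ∎

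## 3. The algorithm.

The following is the method of [8, sections 3 and 5]. We abbreviate $g^k=\tilde G(x^k)$ and $\varepsilon_k=\varepsilon(x^k)$, and we write

$$\mathrm{BFGS}(B,s,y)=B-\frac{Bss^TB}{s^TBs}+\frac{yy^T}{s^Ty}.$$

**BFGS bundle-type algorithm.**

*Step 0 (initialization).* Choose $\sigma\in(0,\frac12)$, $\rho,c_4\in(0,1)$, $N,c_3>0$, and tolerances $\delta_k>0$ with $\sum_k\delta_k\le C<\infty$. Choose $x^0$, evaluate there with tolerance $\delta_0$, and set $B_0=M$ and $k=0$.

*Step 1 (direction).* Stop if $g^k=0$. Otherwise put $s^k=-B_k^{-1}g^k$.

*Step 2 (line search).* For $\tau=1,\rho,\rho^2,\dots$, evaluate at $x^k+\tau s^k$ with tolerance $\delta_{k+1}$, until

$$\check F(x^k+\tau s^k)\le\hat F(x^k)+\sigma\tau(s^k)^Tg^k. \tag{3.1}$$

Call the accepted value $\tau_k$, put $x^{k+1}=x^k+\tau_ks^k$, and keep the evaluation made there.

*Step 3 (update or reset).* Put $\Delta x^k=x^{k+1}-x^k$, $\Delta y^k=g^{k+1}-g^k$, and $\eta_k=\sqrt{2\varepsilon_k}+\sqrt{2\varepsilon_{k+1}}$. If $(\Delta x^k)^T\Delta y^k>0$ and

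$$\eta_k\|\Delta x^k\|_M\le c_3(\Delta x^k)^T\Delta y^k, \tag{3.2}$$

$$2\eta_k\|\Delta y^k\|_M\le\min\{c_4,\ \delta_k^{1/3}+\delta_{k+1}^{1/3}\}\,\|\Delta y^k\|^2, \tag{3.3}$$

then *update*: $B_{k+1}=\mathrm{BFGS}(B_k,\Delta x^k,\Delta y^k)$. Otherwise *reset*: $B_{k+1}=M$. Increase $k$ by one and return to Step 1.

In [8] the BFGS method is run with $\sum_k\delta_k^{1/3}<\infty$, which is a special case of Step 0.

Every $B_k$ is positive definite (see Lemma 4.1), so $(s^k)^Tg^k<0$. The line search is finite. Indeed, if $\hat F(x^k)>F(x^k)$, then (3.1) holds for small $\tau$ because $\check F\le F$ and $F$ is continuous. Otherwise $g^k=G(x^k)$ by Lemma 2.1, and (3.1) follows from the ordinary Armijo inequality. We adopt the standing conventions of [8] that every evaluation terminates and that the algorithm does not stop, so $\{x^k\}$ is infinite.

Define

$$D=\{x\in\mathbb R^n: F(x)\le F(x^0)+2NC\}.$$

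**LEMMA 3.1.** *All iterates lie in $D$. If $F$ is bounded below, then $\sum_k\tau_k|(s^k)^Tg^k|<\infty$.*

*Proof.* Lemma 2.1 and (3.1) give

$$F(x^{k+1})\le F(x^k)-\sigma\tau_k|(s^k)^Tg^k|+\varepsilon_k+\varepsilon_{k+1}.$$

Since $\varepsilon_k\le N\delta_k$, summation yields $F(x^m)+\sigma\sum_{k<m}\tau_k|(s^k)^Tg^k|\le F(x^0)+2NC$ for every $m$. ∎

We make three assumptions.

**(A1)** $F$ is strongly convex on $D$. Thus, for some $\alpha>0$,

$$(G(z)-G(x))^T(z-x)\ge\alpha\|z-x\|^2\quad\text{for all }x,z\in D. \tag{3.4}$$

Then $F$ has a unique minimizer $\bar x$, which is interior to $D$. Put $e^k=x^k-\bar x$ and $\Delta\bar y^k=G(x^{k+1})-G(x^k)$.

**(A2)** $G$ is Fréchet differentiable at $\bar x$.

The second derivative $H=\nabla G(\bar x)$ is symmetric, and it is positive definite by (3.4). As $h\to0$,

$$G(\bar x+h)=Hh+o(\|h\|),\qquad F(\bar x+h)=F(\bar x)+\tfrac12\|h\|_H^2+o(\|h\|^2). \tag{3.5}$$

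**(A3)** As $k\to\infty$,

$$\|\Delta\bar y^k-H\Delta x^k\|=O(\|e^k\|^2+\|e^{k+1}\|^2). \tag{3.6}$$

Theorem 5.12 of [8] assumes (A1), (A2), and the existence of $L>0$ with

$$\|\Delta\bar y^k-H\Delta x^k\|\le L\max\{\|e^k\|,\|e^{k+1}\|\}\,\|\Delta x^k\|. \tag{3.7}$$

This implies (A3), because $\|\Delta x^k\|\le\|e^k\|+\|e^{k+1}\|$.

## 4. The BFGS potential.

For symmetric positive definite $B$ and for vectors with $s^Ty>0$, define

$$\psi(B)=\operatorname{tr}(H^{-1}B)-\ln\det(H^{-1}B)-n,\qquad \phi(s,y)=\frac{\|y\|_{H^{-1}}^2}{s^Ty}-1-\ln\frac{s^Ty}{\|s\|_H^2}.$$

If $\lambda_i>0$ are the eigenvalues of $H^{-1/2}BH^{-1/2}$, then $\psi(B)=\sum_i(\lambda_i-1-\ln\lambda_i)$. Hence $\psi\ge0$, and a bound on $\psi(B)$ bounds both $\|B\|$ and $\|B^{-1}\|$.

**LEMMA 4.1.** *Let $B$ be symmetric positive definite and let $s^Ty>0$.*

(i) *The matrix $B^+=\mathrm{BFGS}(B,s,y)$ is positive definite, and $\psi(B^+)=\psi(B)-\phi(s,Bs)+\phi(s,y)$.*

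(ii) *We have $0\le\phi(s,y)\le\|y-Hs\|_{H^{-1}}^2/s^Ty$ and $\phi(s,Bs)\le\psi(B)$.*

(iii) *Along any sequence of pairs $(s,y)$ on which $\phi$ is bounded, $s^Ty\asymp\|s\|^2$ and $\|y\|\asymp\|s\|$. If $\phi\to0$ along the sequence, then $y=Hs+o(\|s\|)$.*

*Proof.* (i) Write $B^{-1}B^+=I+UV^T$ with $U=[\,s,\ B^{-1}y\,]$ and $V=[\,-Bs/s^TBs,\ y/s^Ty\,]$. Then

$$\frac{\det B^+}{\det B}=\det(I+V^TU)=\det\begin{pmatrix}0&-s^Ty/s^TBs\\ 1&1+y^TB^{-1}y/s^Ty\end{pmatrix}=\frac{s^Ty}{s^TBs}.$$

By the Cauchy–Schwarz inequality $B^+$ is positive semidefinite, and its determinant is positive, so it is positive definite. The identity for $\psi$ follows from the determinant formula and

$$\operatorname{tr}(H^{-1}B^+)=\operatorname{tr}(H^{-1}B)-\frac{\|Bs\|_{H^{-1}}^2}{s^TBs}+\frac{\|y\|_{H^{-1}}^2}{s^Ty}.$$

(ii) Put $q=s^Ty/\|s\|_H^2$. Expanding the square shows that

$$\phi(s,y)=(q-1-\ln q)+\frac{\|y-qHs\|_{H^{-1}}^2}{q\|s\|_H^2}, \tag{4.1}$$

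and both terms are nonnegative. From $-\ln q\le 1/q-1$ we get

$$\phi(s,y)\le\frac{\|y\|_{H^{-1}}^2-2s^Ty+\|s\|_H^2}{s^Ty}=\frac{\|y-Hs\|_{H^{-1}}^2}{s^Ty}.$$

In particular $\phi(s,Hs)=0$, so (i) with $y=Hs$ gives $\psi(B)-\phi(s,Bs)=\psi(B^+)\ge0$.

(iii) Suppose $\phi$ is bounded. The first term in (4.1) confines $q$ to a compact subset of $(0,\infty)$, so $s^Ty\asymp\|s\|^2$ and hence $\|s\|=O(\|y\|)$. The second term then gives $\|y\|=O(\|s\|)$. If $\phi\to0$, the two terms give $q\to1$ and $y-qHs=o(\|s\|)$. ∎

## 5. Global and superlinear convergence.

Assume (A1) and (A2), and define

$$u_k=\phi(s^k,B_ks^k),\qquad r_k=\begin{cases}\phi(\Delta x^k,\Delta y^k)&\text{if iteration $k$ updates,}\\ \psi(M)&\text{if iteration $k$ resets.}\end{cases}$$

Then, for every $k$,

$$\psi(B_{k+1})\le\psi(B_k)-u_k+r_k. \tag{5.1}$$

For an update this is Lemma 4.1(i), since $\phi(\Delta x^k,B_k\Delta x^k)=u_k$ by homogeneity. For a reset it is the inequality $u_k\le\psi(B_k)$ of Lemma 4.1(ii).

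We record the effect of inexact evaluation. Lemmas 2.1 and 3.1 and (3.4) give

$$\|\Delta y^k-\Delta\bar y^k\|_{M^{-1}}\le\eta_k,\qquad (\Delta x^k)^T\Delta y^k\ge\alpha\|\Delta x^k\|^2-\eta_k\|\Delta x^k\|_M. \tag{5.2}$$

By Lemma 2.1 and (2.1), $\|g^k-G(x^k)\|_{M^{-1}}\le\sqrt{2\delta_k}\,\|g^k\|_{M^{-1}}$. Also $\alpha\|e^k\|\le\|G(x^k)\|\le\|M\|\|e^k\|$. Since $\delta_k\to0$, it follows that

$$g^k-G(x^k)=o(\|g^k\|),\qquad\|g^k\|\asymp\|e^k\|. \tag{5.3}$$

These relations do not presuppose that $\{x^k\}$ converges.

**LEMMA 5.1.** *Under* (A1) *and* (A2), *there is $K>0$ such that $r_k\le K$ for all $k$.*

*Proof.* Only updates need attention. From (5.2) and (3.2),

$$(1+c_3)(\Delta x^k)^T\Delta y^k\ge\alpha\|\Delta x^k\|^2.$$

(Thus the positivity test in Step 3 already follows from (3.2).) From (5.2), (3.3), and $c_4<1$,

$$\|\Delta y^k\|^2\le(\Delta y^k)^T\Delta\bar y^k+\eta_k\|\Delta y^k\|_M\le\|\Delta y^k\|\|\Delta\bar y^k\|+\tfrac12\|\Delta y^k\|^2.$$

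Hence $\|\Delta y^k\|\le2\|\Delta\bar y^k\|\le2\|M\|\|\Delta x^k\|$. Now apply Lemma 4.1(ii). ∎

Let

$$J=\{k: u_k\le2K\}.$$

Outside $J$ we have $r_k\le u_k/2$, so $r_k$ is absorbed by the negative term in (5.1). The next lemma deals with the indices in $J$.

**LEMMA 5.2.** *Under* (A1)–(A3), *only finitely many iterations in $J$ are resets, and*

$$\sum_{k\in J}\|e^k\|^2<\infty,\qquad\sum_{k\in J}r_k<\infty.$$

*Proof.* We may assume that $J$ is infinite. All asymptotic statements in this proof refer to $k\to\infty$ with $k\in J$. Since $B_ks^k=-g^k$, Lemma 4.1(iii) and (5.3) give

$$\|s^k\|\asymp\|g^k\|\asymp\|e^k\|,\qquad|(s^k)^Tg^k|\asymp\|s^k\|^2. \tag{5.4}$$

First we bound the stepsizes. If a trial value $\tau$ violates (3.1), then Lemma 2.1 and the Lipschitz continuity of $G$ imply

$$\sigma\tau(s^k)^Tg^k<F(x^k+\tau s^k)-F(x^k)\le\tau(s^k)^TG(x^k)+\tfrac12\tau^2\|M\|\|s^k\|^2,$$

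and therefore

$$\tfrac12\tau\|M\|\|s^k\|^2>(1-\sigma)|(s^k)^Tg^k|+(s^k)^T(g^k-G(x^k)).$$

By (5.3) and (5.4), the right-hand side is eventually at least a fixed positive multiple of $\|s^k\|^2$. So rejected values are bounded away from zero. Since either $\tau_k=1$ or $\tau_k/\rho$ was rejected, we have $\tau_k\asymp1$. Thus

$$\|\Delta x^k\|\asymp\|e^k\|,\qquad\tau_k|(s^k)^Tg^k|\asymp\|e^k\|^2, \tag{5.5}$$

and Lemma 3.1 gives $\sum_{k\in J}\|e^k\|^2<\infty$.

Next we check the tests in Step 3. Put $\gamma_k=\delta_k+\delta_{k+1}$. By (5.5), both $e^k$ and $e^{k+1}=e^k+\Delta x^k$ are $O(\|\Delta x^k\|)$. The same is true of $g^k$ and $g^{k+1}$, because (5.3) holds along the whole sequence. Hence (2.1) gives

$$\eta_k=O(\gamma_k^{1/2}\|\Delta x^k\|). \tag{5.6}$$

By (5.2), eventually $(\Delta x^k)^T\Delta y^k\ge\frac\alpha2\|\Delta x^k\|^2$, and so $\|\Delta y^k\|\ge\frac\alpha2\|\Delta x^k\|$. Consequently

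$$\frac{\eta_k\|\Delta x^k\|_M}{(\Delta x^k)^T\Delta y^k}=O(\gamma_k^{1/2}),\qquad\frac{\eta_k\|\Delta y^k\|_M}{\|\Delta y^k\|^2}=O(\gamma_k^{1/2}).$$

Since $\gamma_k\to0$ and $\gamma_k^{1/3}\le\delta_k^{1/3}+\delta_{k+1}^{1/3}$, every sufficiently large $k\in J$ passes (3.2) and (3.3) and is an update.

For these $k$, (5.2) and (A3) give $\|\Delta y^k-H\Delta x^k\|=O(\eta_k+\|\Delta x^k\|^2)$. By Lemma 4.1(ii), (5.5), and (5.6),

$$r_k=O\!\left(\frac{\eta_k^2+\|\Delta x^k\|^4}{\|\Delta x^k\|^2}\right)=O(\gamma_k+\|e^k\|^2),$$

which is summable over $J$. ∎

The main theorem now follows by summing (5.1).

**THEOREM 5.3.** *Let $\{x^k\}$ be an infinite sequence generated by the BFGS bundle-type algorithm, and suppose that* (A1)–(A3) *hold. Then $x^k\to\bar x$ Q-superlinearly. Moreover, $\{\|B_k\|\}$ and $\{\|B_k^{-1}\|\}$ are bounded, only finitely many resets occur, and $\tau_k=1$ for all large $k$.*

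*Proof.* We have $u_k\ge0$ for all $k$ and $r_k\le u_k/2$ for $k\notin J$. Hence (5.1) and Lemma 5.2 give, for every $m$,

$$\psi(B_m)+\frac12\sum_{k<m}u_k\le\psi(B_0)+\sum_{k\in J}r_k<\infty. \tag{5.7}$$

So the matrices and their inverses are bounded, and $u_k\to0$. In particular, $J$ contains all large $k$. By Lemma 5.2, $e^k\to0$ and there are only finitely many resets.

Since $u_k\to0$, Lemma 4.1(iii) and (5.4) give $-g^k=Hs^k+o(\|e^k\|)$. From (5.3) and (3.5) we have $g^k=He^k+o(\|e^k\|)$. Adding these relations and multiplying by $H^{-1}$ yields

$$e^k+s^k=o(\|e^k\|). \tag{5.8}$$

It follows that $(s^k)^Tg^k=-\|e^k\|_H^2+o(\|e^k\|^2)$. By (3.5) and (5.8),

$$F(x^k+s^k)-F(x^k)-\sigma(s^k)^Tg^k=\big(\sigma-\tfrac12\big)\|e^k\|_H^2+o(\|e^k\|^2).$$

For large $k$ we have $e^k\neq0$ by (5.3), and the right-hand side is negative because $\sigma<\frac12$. Since $\check F\le F\le\hat F$, the value $\tau=1$ then satisfies (3.1). Thus eventually $e^{k+1}=e^k+s^k$, and (5.8) says that $\|e^{k+1}\|/\|e^k\|\to0$. ∎

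**COROLLARY 5.4.** *Suppose that* (A1) *and* (A2) *hold and that the algorithm generates an infinite sequence. The conclusions of Theorem* 5.3 *hold under either of the following conditions:*

(a) *inequality* (3.7) *holds for some $L>0$;*

(b) *$G(\bar x+h)=Hh+O(\|h\|^2)$ as $h\to0$.*

*Proof.* We saw in section 3 that (a) implies (A3). Under (b), since $G$ is globally Lipschitz continuous, there is $L'$ with $\|G(\bar x+h)-Hh\|\le L'\|h\|^2$ for all $h\in\mathbb R^n$. Taking $h=e^k$ and $h=e^{k+1}$ and using the triangle inequality gives (A3). ∎

*Remark* 5.1. Part (a) contains [8, Theorem 5.12]. In [8], condition (b) is shown to suffice under the additional assumption that $\{\|B_k\|\}$ and $\{\|B_k^{-1}\|\}$ are bounded. To avoid that assumption, the authors impose the stronger condition that the directional derivative of $G$ be radially Lipschitz continuous at $\bar x$. Part (b) shows that neither addition is needed.

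## 6. Conclusions.

The superlinear convergence theorem of [8] follows from inequality (5.1) and two estimates for its error term $r_k$: it is always bounded, and it is summable over the iterations where $u_k\le 2K$. There is no need to count good iterations, to analyze the stretches between resets, or to prove a linear rate. The cube roots in (3.3) enter only when checking that this test is eventually passed, which is why $\sum_k\delta_k<\infty$ suffices.

As in [8], the result concerns outer iterations and does not bound the work of the bundle subalgorithm. It also does not give explicit rates such as those obtained for smooth problems with exact gradients in [6, 10]. The argument relies on the exponent two in (A3), which makes the squared relative secant error no larger in order than the line search decrease. A Hölder-type condition with a smaller exponent would require a further estimate.
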